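\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hel}{\mathfrak{H}}
\newcommand{\dos}{\mathfrak{d}_S}
\newcommand{\vol}{\mathrm{Vol}}

\title{A short proof of the Hellinger bound for the Gaussian mixture
NPMLE, with application to denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite sample Hellinger bound of Saha and
Guntuboyina for exact and approximate nonparametric maximum likelihood
estimators of Gaussian location mixtures on $\R^d$. The theorem is
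obtained in full, without moment matching and without covering the
class of mixtures. Up to a negligible relative error, every mixture is
a positive combination of narrower Gaussians centered on one fixed
lattice. Its likelihood is then a sum of nonnegative terms, and each
term is nearly maximized by a mixture that does not depend on the
data. We also give a short proof of the denoising theorem of the same
authors, with a smaller logarithmic factor.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy of the nonparametric maximum
likelihood estimator (NPMLE) of a multivariate Gaussian location
mixture, and of the empirical Bayes rule built from it. Our purpose is
to prove the main theorem of Saha and Guntuboyina \cite{SG} by a
simpler argument.

Write $\phi_d$ for the standard normal density on $\R^d$. Each
probability measure $G$ on $\R^d$ defines the mixture density
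\[
  f_G(x) := \int \phi_d(x-\theta)\,dG(\theta),
\]
and $\M$ denotes the set of these densities. Given observations
$X_1,\dots,X_n$, where $n\ge2$ throughout, an NPMLE \cite{KW} is any
maximizer $\hat f_n$ of $\prod_i f(X_i)$ over $f\in\M$. Estimators are
always taken to be measurable and to have values in $\M$. The loss is
the squared Hellinger distance
\[
  \hel^2(f,g) := \int(\sqrt f-\sqrt g)^2 = 2-2\int\sqrt{fg}.
\]

For $d=1$, nearly parametric rates under this loss are due to Ghosal
and van der Vaart \cite{GV} and Zhang \cite{Zh}. Theorem 2.1 of
\cite{SG} covers every dimension, observations that are not identically
distributed, approximate maximizers, and mixing measures concentrated
near an arbitrary compact set. Its proof rests on a metric entropy
bound for $\M$. To get that bound, one matches moments on the cells of
a partition, estimates a Taylor remainder, applies Carath\'eodory's
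theorem, and discretizes first the atoms and then the weights. The
resulting net is accurate only on a compact set. The likelihood must
therefore be split into two parts, which are joined by an integrable
envelope function.

The later proofs known to us either keep the entropy method or address
a more restricted setting. Soloff, Guntuboyina and Sen \cite{SGS}
extend the method to known unequal covariances, and H.~Jiang \cite{Ji}
uses it for a fixed compact support. Polyanskiy and Wu \cite{PW}
recover the univariate sub-Gaussian rate from a bound on the number of
atoms of the NPMLE and the theory of finite mixtures. Chen and Wu
\cite{CW} and Wang and Li \cite{WL} use local bracketing entropy to get
better logarithmic factors, for compactly supported and sub-Gaussian
mixing measures respectively. We do not recover those sharper rates.
For $d=1$, Han, Mart\'inez Le\'on and Qian \cite{HMQ} deduce the risk
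bound of \cite{SG}, up to logarithms, from local bounds that combine
entropy with a functional inequality.

Our first result is a proof of the whole theorem that uses no entropy
bound. We write each mixture as a sum over a lattice, multiply out the
likelihood, and maximize each term separately. Two applications of
Markov's inequality then finish the proof. Apart from elementary
inequalities, the only tool is the Poisson summation formula for a
Gaussian.

The ingredients have precedents. Approximation by Gaussians on a grid
through Poisson summation appears in Maz'ya and Schmidt \cite{MS} and,
for posterior contraction rates, in Naulet and Rousseau \cite{NR}. The
relative error form is familiar in lattice cryptography \cite{Re}.
Expanding a mixture likelihood over labels and maximizing term by term
is a device from universal coding and portfolio selection
\cite{Sh,OC}; see \cite{GM} for risk bounds in terms of such maximized
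likelihoods. Weighted sums of root likelihood ratios over a countable
family go back to Barron and Cover \cite{BC}. Controlling distant
observations by a small moment is Zhang's idea \cite{Zh}, also used in
\cite{SG}. The step that we have not seen elsewhere is
Lemma~\ref{types}. It includes the Hellinger distance in the term by
term maximization, and this makes a net unnecessary.

Our second result is a short proof of the denoising theorem of
\cite{SG}. Here we follow the general plan of W.~Jiang and Zhang
\cite{JZ}, as \cite{SG} does, but shorten each step. The bound also
improves by at least a factor of $\log n$.

Sections \ref{hela} and \ref{deno} state the results on density
estimation and denoising. Section \ref{ideas} explains the arguments
and states the three lemmas that they use. Appendix \ref{hela.pf}
contains the entire proof of the Hellinger bound, and Appendix
\ref{deno.pf} that of the denoising bound. Theorem numbers of \cite{SG}
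refer to the arXiv version.

\section{Hellinger Accuracy of the NPMLE}\label{hela}

Throughout, $X_1,\dots,X_n$ are independent and $X_i$ has density
$f_{G_i}$, where $G_1,\dots,G_n$ are arbitrary probability measures on
$\R^d$. The target of estimation is the average density
\[
  f_* := f_{\bar G_n}, \qquad \bar G_n := (G_1+\dots+G_n)/n .
\]
For a nonempty compact set $S\subseteq\R^d$ and $a,p>0$, put
\[
  \dos(x) := \min_{u\in S}\|x-u\|, \qquad
  S^a := \{x:\dos(x)\le a\}, \qquad
  \mu_p := \Big(\int\dos^p\,d\bar G_n\Big)^{1/p}.
\]
For $M\ge\sqrt{10\log n}$, the rate $\epsilon_n=\epsilon_n(M,S,\bar G_n)$
of \cite{SG} is given by
\begin{equation}\label{rate}
  \epsilon_n^2 := \frac Vn+\kappa\log n, \qquad
  V := \vol(S^1)M^d(\log n)^{d/2+1}, \qquad
  \kappa := \inf_{p\ge\frac{d+1}{2\log n}}\Big(\frac{2\mu_p}{M}\Big)^p .
\end{equation}
All the results below hold for every such $S$ and $M$. The symbol $C_d$
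denotes a positive constant that depends only on $d$.

\begin{theorem}[Theorem 2.1 of \cite{SG}]\label{dens}
There is a constant $C_d$ with the following property. Let
$0<\beta\le\alpha<1$, and let $\hat f_n$ be any estimator such that
\begin{equation}\label{approx}
  \prod_{i=1}^n\frac{\hat f_n(X_i)}{f_*(X_i)}
  \ge \exp\Big[\frac{C_d(\beta-\alpha)}{\min(1-\alpha,\beta)}\,
  n\epsilon_n^2\Big].
\end{equation}
Then
\begin{equation}\label{dens.p}
  \P\Big\{\hel(\hat f_n,f_*)\ge
  \frac{t\epsilon_n\sqrt{C_d}}{\sqrt{\min(1-\alpha,\beta)}}\Big\}
  \le 2n^{-t^2} \qquad\text{for all } t\ge1,
\end{equation}
and
\begin{equation}\label{dens.e}
  \E\hel^2(\hat f_n,f_*)\le
  \frac{4C_d}{\min(1-\alpha,\beta)}\,\epsilon_n^2 .
\end{equation}
\end{theorem}

An NPMLE satisfies \eqref{approx} with $\alpha=\beta=1/2$. For example,
if $\bar G_n$ has $k$ atoms, take $S$ to be its support and
$M=\sqrt{10\log n}$. The risk is then at most $C_dk(\log n)^{d+1}/n$.

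We deduce Theorem \ref{dens} from the next inequality, which involves
neither an estimator nor the parameters $\alpha$ and $\beta$.

\begin{theorem}\label{unif}
Let $p>0$ and $s\ge0$. With probability at least $1-2e^{-s}$, every
$f\in\M$ satisfies
\begin{equation}\label{unif.eq}
  n\hel^2(f,f_*)+\sum_{i=1}^n\log\frac{f(X_i)}{f_*(X_i)}
  \le C_d\Big[V+\frac{n(2\mu_p/M)^p+1+s}{\min(1,p)}\Big].
\end{equation}
\end{theorem}

The coefficient of $n\hel^2$ in \eqref{unif.eq} is exactly one, and
this gives the full range of $\alpha$ and $\beta$ in Theorem
\ref{dens}. The inequality is slightly stronger than we need: for fixed
$p$, its moment term does not carry the factor $\log n$ of
\eqref{rate}. For the univariate NPMLE, that factor is also removed in
\cite{HMQ}, at the cost of more logarithms in the volume term.

\section{Application to Gaussian Denoising}\label{deno}

By Tweedie's formula, the posterior mean of $\theta\sim G$ given an
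observation $x$ from $N(\theta,I_d)$ is $x+\nabla f_G(x)/f_G(x)$. The
oracle Bayes estimates and their empirical Bayes counterparts \cite{JZ}
are accordingly
\[
  \hat\theta_i^* := X_i+\frac{\nabla f_*(X_i)}{f_*(X_i)}
  \qquad\text{and}\qquad
  \hat\theta_i := X_i+\frac{\nabla\hat f_n(X_i)}{\hat f_n(X_i)} .
\]

\begin{theorem}\label{denoise}
In the setting of Section \ref{hela}, every NPMLE $\hat f_n$ satisfies
\[
  \E\Big[\frac1n\sum_{i=1}^n\|\hat\theta_i-\hat\theta_i^*\|^2\Big]
  \le C_d\,\epsilon_n^2(\log n)^2 .
\]
\end{theorem}

Taking $G_i$ to be the point mass $\delta_{\theta_i}$ gives Theorem 3.1
of \cite{SG}, which has $(\log n)^{\max(d/2-1,\,3)}$ in place of
$(\log n)^2$. Taking $G_i=N(\theta_i,\Sigma_i-I_d)$ gives the
heteroscedastic version, Theorem 3.5 of \cite{SG}, without its
additional factor $\sigma_{\max}^2\ge1$.

\section{Proof Ideas}\label{ideas}

\subsection{Proof overview of Theorem \ref{dens}}

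The left side of \eqref{unif.eq} is the logarithm of
\[
  R(f) := e^{n\hel^2(f,f_*)}\prod_{i=1}^n\frac{f(X_i)}{f_*(X_i)} .
\]
For a nonrandom $f$, a one-line computation gives $\E\sqrt{R(f)}\le1$.
The task is to pass from this to $\sup_fR(f)$.

Suppose for a moment that the model consisted of mixtures
$\sum_zw(z)\psi_z$ of $K$ fixed densities. Multiply out the likelihood
and collect the terms that contain the same monomial in $w$. Then
$R(f)$ is a sum of at most $(n+1)^K$ nonnegative terms, and each is a
function of $w$ times a function of the data. The maximizer of any one
term does not depend on the data. Hence $\sup_fR(f)$ is at most the sum
of $R$ over $(n+1)^K$ nonrandom mixtures.

The first lemma puts $\M$ in this form, with countably many fixed
densities. Let $\psi(x):=\pi^{-d/2}e^{-\|x\|^2}$ be the $N(0,I_d/2)$
density, and set
\[
  h := (2\log n)^{-1/2}<1, \qquad \Lambda := h\Z^d, \qquad
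  w_G(z) := h^d\int\psi(z-\theta)\,dG(\theta).
\]

\begin{lemma}\label{lattice}
Let $\eta:=dn^{-6}$. For every probability measure $G$ and every
$x\in\R^d$,
\[
  e^{-\eta}f_G(x)\le\sum_{z\in\Lambda}w_G(z)\psi(x-z)\le e^{\eta}f_G(x)
  \qquad\text{and}\qquad \sum_{z\in\Lambda}w_G(z)\le e^\eta .
\]
\end{lemma}

The error is relative and uniform over $\R^d$, so it changes the
likelihood of any sample by at most a factor $e^d$.

The \emph{type} of a sequence $(z_1,\dots,z_n)\in\Lambda^n$ is the
multiset of its entries. Call a type \emph{near} if it is the type of
some sequence with
\[
  \|z_i-X_i\|\le r := \sqrt{6d\log n} \qquad\text{for all } i .
\]

\begin{lemma}\label{types}
There are nonrandom densities $f_\tau\in\M$, one for each type $\tau$,
such that for every value of the sample
\[
  \sup_{f\in\M}R(f)\le C_d\sum_{\tau\text{ near}}R(f_\tau).
\]
\end{lemma}

Neither lemma involves $S$ or $M$. These enter only at the end, when we
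give the types summable weights. There are about
$\vol(S^1)(M/h)^d$ lattice points in $S^M$ at most, and each has $n+1$
possible multiplicities. The logarithm of the resulting count is the
term $V$.

\subsection{Proof overview of Theorem \ref{denoise}}

We work with the regularized score
\[
  T_f := \frac{\nabla f}{f+\rho}, \qquad \rho := \frac{\phi_d(0)}{n^2}.
\]
It is bounded, and the Hellinger distance controls it in mean square.

\begin{lemma}\label{score}
For all $f,g\in\M$, we have $\|T_f\|\le L:=2\sqrt{\log n}$ everywhere,
and
\[
  \int\|T_f-T_g\|^2g\le C_d\Big[(\log n)^2\hel^2(f,g)+\frac1n\Big].
\]
\end{lemma}

The proof is a variant of the recursion over higher derivatives in
\cite{JZ}, which gives $(\log n)^3$. Because $f+\rho$ is smooth, unlike
the $\max(f,\rho)$ used there, we can integrate by parts a second time,
and this saves a logarithm. For compactly supported or sub-Gaussian
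mixing measures on $\R$, sharper inequalities without regularization
are proved in \cite{CW}.

To pass from the integral to the sample average, we round the
coefficients in Lemma \ref{lattice}. This leaves finitely many bounded
nonnegative functions, for which an exponential moment suffices.
Gaussian concentration is not used, which is why $\sigma_{\max}$ does
not appear.

\appendix

\section{Proofs of Results in Section \ref{hela}}\label{hela.pf}

We use three elementary facts.

\medskip\noindent\textbf{1.} Since $S^1$ contains a unit ball and
$\log n\ge\log2$, each of $1$, $\log n$ and $(\log n)^2$ is at most
$C_dV$.

\medskip\noindent\textbf{2.} For measurable $u\ge0$, independence and
the inequality $y\le e^{y-1}$ give
\begin{equation}\label{prod}
  \E\prod_{i=1}^nu(X_i)\le\exp\Big(n\int(u-1)f_*\Big).
\end{equation}
The choice $u=\sqrt{f/f_*}$ shows that $\E\sqrt{R(f)}\le1$ for every
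nonrandom density $f$.

\medskip\noindent\textbf{3.} A maximal subset of $S$ with pairwise
distances greater than $2$ has at most $C_d\vol(S^1)$ points, because
the unit balls around them are disjoint and lie in $S^1$. For $a\ge1$,
the balls of radius $3a$ around these points cover $S^a$. Hence
\begin{equation}\label{count}
  \vol(S^a)\le C_d\vol(S^1)a^d \qquad\text{and}\qquad
  \#(\Lambda\cap S^a)\le C_d\vol(S^1)(a/h)^d .
\end{equation}

\subsection{Proof of Theorem \ref{unif}}

Put
\[
  D(x) := \max\Big(1,\frac{\dos(x)}M\Big), \qquad
  q(z) := \max\Big(1,\frac{\dos(z)}{M+r}\Big)^{-(d+1)},
\]
and give the type $\tau$ of $(z_1,\dots,z_n)$ the weight
$Q(\tau):=\prod_iq(z_i)$. If $\|z-x\|\le r$, then
$\dos(z)\le(M+r)D(x)$. So every near type has
$Q(\tau)\ge\prod_iD(X_i)^{-(d+1)}$. Lemma \ref{types} and the
subadditivity of the square root give
\begin{equation}\label{master}
  \sup_{f\in\M}\sqrt{R(f)}\le C_d\,U\prod_{i=1}^nD(X_i)^{d+1},
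  \qquad U := \sum_{\text{all }\tau}Q(\tau)\sqrt{R(f_\tau)} .
\end{equation}
We bound one moment of each of the two random factors.

A type is determined by its multiplicities, which lie in
$\{0,\dots,n\}$. Therefore
\[
  \E U\le\sum_\tau Q(\tau)
  \le\prod_{z\in\Lambda}\big(1+q(z)+\dots+q(z)^n\big)
  \le\prod_{z\in\Lambda}(n+1)^{2q(z)} .
\]
In the last step, a factor with $q\ge1/2$ is at most $n+1$, and a
factor with $q<1/2$ is at most $1/(1-q)\le e^{2q}$. By \eqref{count}
and $r\le dM$,
\[
  \sum_{z\in\Lambda}q(z)=\int_0^1\#\{z\in\Lambda:q(z)>y\}\,dy
  \le C_d\vol(S^1)(M/h)^d\int_0^1y^{-d/(d+1)}\,dy .
\]
The last integral equals $d+1$, and so $\E U\le e^{C_dV}$.

Next let $\lambda:=\min(1,p)$. Take independent $\theta\sim\bar G_n$
and $Z\sim N(0,I_d)$, so that $X:=\theta+Z$ has density $f_*$. With
$\xi:=2\dos(\theta)/M$ and $\zeta:=2\|Z\|/M$, we have
$\dos(X)/M\le\max(\xi,\zeta)$. Since $M\ge2$, and since $\zeta>1$
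forces $\|Z\|^2>\frac52\log n$,
\[
  D(X)^\lambda-1\le\xi^p+\zeta\mathbf 1\{\zeta>1\}
  \le\xi^p+\frac1n\|Z\|e^{2\|Z\|^2/5}.
\]
The last term has expectation $C_d/n$. Thus \eqref{prod} gives
$\E\prod_iD(X_i)^\lambda\le\exp\{n(2\mu_p/M)^p+C_d\}$.

By Markov's inequality, each of the bounds
\[
  \log U\le C_dV+s, \qquad
  \lambda\sum_{i=1}^n\log D(X_i)\le n(2\mu_p/M)^p+C_d+s
\]
fails with probability at most $e^{-s}$. Substituting them into
\eqref{master} proves \eqref{unif.eq}. \qed

\subsection{Proof of Theorem \ref{dens}}

We may assume that $\kappa<\infty$. Choose $p\ge(d+1)/(2\log n)$ with
$(2\mu_p/M)^p\le\kappa+1/n$, and note that $1/\min(1,p)\le2\log n$.
Apply Theorem \ref{unif} with $s=t^2\log n$. By Fact 1, there is a
constant $C_d$ such that, for each $t\ge1$,
\[
  \sup_{f\in\M}\log R(f)<C_dt^2n\epsilon_n^2
  \qquad\text{with probability at least } 1-2n^{-t^2}.
\]
Take this $C_d$ as the constant of the theorem, and put
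$c:=\min(1-\alpha,\beta)$. On the event above, \eqref{approx} yields
\[
  \hel^2(\hat f_n,f_*)<C_d\epsilon_n^2\Big(t^2+\frac{\alpha-\beta}c\Big)
  \le\frac{C_dt^2\epsilon_n^2}c ,
\]
because $c+\alpha-\beta\le\alpha<1$. This proves \eqref{dens.p}.
Integrating the tail bound shows that
$c\,\E\hel^2(\hat f_n,f_*)/(C_d\epsilon_n^2)$ is at most
$1+\int_1^\infty2n^{-y}\,dy\le4$, which is \eqref{dens.e}. \qed

\subsection{Proof of Lemma \ref{lattice}}

Let $\varphi_v$ be the $N(0,v)$ density on $\R$. The Poisson summation
formula states that, for all real $y$,
\[
  h\sum_{j\in\Z}\varphi_v(hj-y)
  =1+2\sum_{k\ge1}e^{-2\pi^2vk^2/h^2}\cos(2\pi ky/h).
\]
For $v\ge1/4$, the right side differs from $1$ by at most
$2\sum_{k\ge1}n^{-9k}\le n^{-6}/2$, so its logarithm is at most
$n^{-6}$ in absolute value. Multiplying over the coordinates, we see
that $h^d$ times the sum over $\Lambda$ of any normal density with
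covariance $vI_d$, $v\ge1/4$, lies in $[e^{-\eta},e^\eta]$.

Completing the square gives
\[
  \psi(z-\theta)\psi(x-z)=\phi_d(x-\theta)\cdot
  (2/\pi)^{d/2}e^{-2\|z-(x+\theta)/2\|^2},
\]
and the second factor is a normal density in $z$ with $v=1/4$.
Multiply by $h^d$, sum over $z\in\Lambda$ and integrate against
$dG(\theta)$ to get the first claim. The same operations applied to
$\psi(z-\theta)$, for which $v=1/2$, give the second. \qed

\subsection{Proof of Lemma \ref{types}}

For the type $\tau$ of $(z_1,\dots,z_n)$, define
\[
  A_G(\tau) := e^{n\hel^2(f_G,f_*)}\prod_{i=1}^nw_G(z_i), \qquad
  B(\tau) := \sum_{(y_1,\dots,y_n)\text{ of type }\tau}\;
  \prod_{i=1}^n\frac{\psi(X_i-y_i)}{f_*(X_i)} .
\]
The first quantity does not involve the data, and the second does not
involve $G$. Multiplying out the upper bounds of Lemma \ref{lattice} at
$X_1,\dots,X_n$ gives
\begin{equation}\label{expand}
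  \sum_\tau A_G(\tau)B(\tau)\le e^dR(f_G).
\end{equation}
Since $A_G(\tau)\le e^{2n}$, we can choose a nonrandom $G_\tau$ with
$A_{G_\tau}(\tau)\ge\frac12\sup_GA_G(\tau)$. Let $f_\tau:=f_{G_\tau}$.
Keeping one term of \eqref{expand} for $G_\tau$, we get
\begin{equation}\label{term}
  A_G(\tau)B(\tau)\le2e^dR(f_\tau)
  \qquad\text{for all $G$, all $\tau$ and all samples.}
\end{equation}

It remains to discard the types that are not near. Given $G$, move a
little mass to the data by setting
\[
  G' := (1-n^{-2})G+n^{-3}\sum_{i=1}^n\delta_{X_i}.
\]
Then $(1-n^{-2})f_G\le f_{G'}\le f_G+n^{-2}g$ for a density $g$. As
$(1-n^{-2})^n\ge1/2$, the likelihood of $f_{G'}$ is at least half that
of $f_G$. Also $\int\sqrt{f_{G'}f_*}\le\int\sqrt{f_Gf_*}+1/n$, so
$n\hel^2$ decreases by at most $2$. Hence $R(f_G)\le2e^2R(f_{G'})$.

By Lemma \ref{lattice}, the sum $\sum_zw_{G'}(z)\psi(X_i-z)$ is at
least $e^{-\eta}(2\pi)^{-d/2}n^{-3}$, while its terms with
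$\|z-X_i\|>r$ add up to at most $e^\eta\pi^{-d/2}n^{-6d}$. Since
$e^{2\eta}2^{d/2}\le n^d$, these terms make up a fraction at most
$n^{3-5d}\le n^{-2}$ of the sum. Deleting them for every $i$ therefore
reduces the product of the $n$ sums by at most a factor $2$. When we
multiply out what is left, only near types occur. The lower bound of
Lemma \ref{lattice} and \eqref{term} now give
\[
  R(f_{G'})\le2e^d\sum_{\tau\text{ near}}A_{G'}(\tau)B(\tau)
  \le4e^{2d}\sum_{\tau\text{ near}}R(f_\tau).
\]
This proves the lemma with $C_d=8e^{2d+2}$, and the proof of Theorem
\ref{dens} is complete. \qed

\section{Proofs of Results in Section \ref{deno}}\label{deno.pf}

\subsection{Proof of Theorem \ref{denoise}}

Let $X=\theta+Z$, $\xi$ and $\zeta$ be as in the proof of Theorem
\ref{unif}. By Markov's inequality,
\begin{equation}\label{out}
  \frac1n\sum_{i=1}^n\P\{X_i\notin S^M\}=\P\{X\notin S^M\}
  \le\P\{\xi>1\}+\P\{\zeta>1\}\le\kappa+\frac{C_d}n .
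\end{equation}

\medskip\noindent\textbf{Regularizing the scores.} The derivative of
the log-likelihood at $\hat f_n$ in the direction of
$\phi_d(\cdot-X_i)$ is nonpositive, that is,
$\sum_j\phi_d(X_j-X_i)/\hat f_n(X_j)\le n$. The term $j=i$ shows that
$\hat f_n(X_i)\ge n\rho$. Since $\nabla f/f-T_f=\rho T_f/f$, replacing
the score of $\hat f_n$ by $T_{\hat f_n}$ changes it by at most $L/n$
at each $X_i$.

For $f_*$, use $\nabla f_*(X)/f_*(X)=-\E(Z\mid X)$ and Jensen's
inequality, and split according to whether $\|Z\|^2\le4\log n$:
\[
  \int\Big\|\frac{\nabla f_*}{f_*}-T_{f_*}\Big\|^2f_*
  \le\E\frac{\rho\|Z\|^2}{f_*(X)+\rho}
  \le4(\log n)\int\min(f_*,\rho)+\frac1n\E\|Z\|^2e^{\|Z\|^2/4}.
\]
Here $\int\min(f_*,\rho)\le\rho\vol(S^M)+\P\{X\notin S^M\}$. By
\eqref{count} and \eqref{out}, the right side is at most
$C_d\epsilon_n^2$. Writing $\Delta_f:=\|T_f-T_{f_*}\|^2$, it therefore
suffices to prove
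\begin{equation}\label{goal}
  \E\sum_{i=1}^n\Delta_{\hat f_n}(X_i)\le C_d\,n\epsilon_n^2(\log n)^2 .
\end{equation}

\medskip\noindent\textbf{Rounding.} Sort the mixtures $f_G$ into
classes according to the integers $\lfloor n^6h^{-d}w_G(z)\rfloor$,
$z\in\Lambda\cap S^{3M}$. These integers lie in $[0,n^6)$, so by
\eqref{count} the number $N$ of classes satisfies $\log N\le C_dV$.

Let $f$ and $g$ be in the same class, and compare their lattice sums at
a point $x\in S^{2M}$. The points $z\in S^{3M}$ contribute at most
$n^{-6}h^d\sum_z\psi(x-z)\le e^\eta n^{-6}$ to the difference. The
other points have $\psi(x-z)\le e^{-M^2}\le n^{-10}$. Lemma
\ref{lattice} thus gives $|f-g|\le C_dn^{-6}$ on $S^{2M}$. Second
derivatives of members of $\M$ are bounded by $C_d$, so Taylor's
formula with step $n^{-3}$ gives $\|\nabla f-\nabla g\|\le C_dn^{-3}$
on $S^M$. Consequently
\begin{equation}\label{close}
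  \|T_f-T_g\|=\frac{\|\nabla f-\nabla g-(f-g)T_g\|}{f+\rho}
  \le\frac{C_d}n \qquad\text{on } S^M .
\end{equation}

\medskip\noindent\textbf{From sums to integrals.} Let $u_j$ be the
pointwise infimum of $\Delta_f$ over the $j$th class. It is upper
semicontinuous, hence measurable, and $0\le u_j\le4L^2$. Put
$Y_j:=\sum_iu_j(X_i)-2n\int u_jf_*$. Since $e^y-1\le2y$ on $[0,1]$,
\eqref{prod} gives $\E e^{Y_j/(4L^2)}\le1$. By Jensen's inequality,
$\E\max_jY_j\le4L^2\log N$.

If $\hat f_n$ is in class $j$, then $u_j\le\Delta_{\hat f_n}\le4L^2$
everywhere, and \eqref{close} gives
$\Delta_{\hat f_n}\le2u_j+C_d/n^2$ on $S^M$. Hence
\[
  \sum_{i=1}^n\Delta_{\hat f_n}(X_i)\le2\max_jY_j
  +4n\int\Delta_{\hat f_n}f_*+\frac{C_d}n+4L^2\,\#\{i:X_i\notin S^M\}.
\]
Take expectations. Bound the integral by Lemma \ref{score} and
\eqref{dens.e}, and the last term by \eqref{out}. This proves
\eqref{goal}. \qed

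\subsection{Proof of Lemma \ref{score}}

The function $te^{-t^2/2}$ decreases for $t\ge1$, and $L\ge1$.
Considering $\|y\|\le L$ and $\|y\|>L$ separately, we get
$\|\nabla\phi_d(y)\|\le L(\phi_d(y)+\rho)$. Integrating against the
mixing measure gives $\|T_f\|\le L$.

Assume that $F:=f-g$ is not identically zero, and put $m:=f+g+2\rho$.
The identity $m(T_f-T_g)=2\nabla F-F(T_f+T_g)$ and the bound $g\le m$
give
\begin{equation}\label{split}
  \int\|T_f-T_g\|^2g\le8\int\frac{\|\nabla F\|^2}m+8L^2\int\frac{F^2}m .
\end{equation}
Let $\partial$ be the derivative in one fixed coordinate, and let
$I_k:=\int(\partial^kF)^2/m$. Then $I_0\le2\hel^2(f,g)$. By
\eqref{split}, it is enough to show that
$I_1\le C_d[(\log n)^2I_0+1/n]$.

Minkowski's inequality and Plancherel's identity give
\[
  0<I_k\le\frac2\rho\int(\partial^k\phi_d)^2
  =\frac{2}{\rho(2\pi)^d}\int\omega_1^{2k}e^{-\|\omega\|^2}\,d\omega
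  \le C_dn^2k! .
\]
We have $|\partial m|\le Lm$, and $\partial^2m\ge-m$ because
$\partial^2\phi_d\ge-\phi_d$. Hence
$\partial^2(1/m)\le(2L^2+1)/m\le3L^2/m$. All derivatives of $F$ are
square integrable, and $1/m$ and its derivatives are bounded. We may
therefore integrate by parts twice to get, for $k\ge1$,
\[
  I_k=-\int\frac{\partial^{k-1}F\;\partial^{k+1}F}m
  +\frac12\int(\partial^{k-1}F)^2\,\partial^2\Big(\frac1m\Big)
  \le\sqrt{I_{k-1}I_{k+1}}+\frac32L^2I_{k-1}.
\]
So the ratios $\gamma_k:=I_k/I_{k-1}$ satisfy
$\gamma_k\le\sqrt{\gamma_k\gamma_{k+1}}+\frac32L^2$. By the
arithmetic--geometric mean inequality, $\gamma_{k+1}\ge\gamma_k-3L^2$.

Let $K:=\lceil3\log n\rceil$. If $\gamma_1\le3KL^2+e(K+1)$, then
$I_1\le C_d(\log n)^2I_0$. Otherwise $\gamma_2,\dots,\gamma_{K+1}$ all
exceed $e(K+1)$, and
\[
  I_1\le\frac{I_{K+1}}{e^K(K+1)^K}\le C_dn^2e^{-K}\le\frac{C_d}n .
\]
The required bound holds in both cases. \qed

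\end{document}
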